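# The Spectral k-Support Norm and Semidefinite Blocks of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral $k$-support norm is the tightest convex relaxation of a rank constraint on the Frobenius ball. Its vector counterpart can be written with $2\times2$ linear matrix inequalities. We determine what is lost when the matrix version is also restricted to small inequalities, of order $b$. Arbitrary auxiliary variables are allowed, and the number of inequalities is bounded by a fixed power of $k+b$.

On $m\times n$ matrices with $m\ge n$, every such norm misses the spectral $k$-support norm by a factor of order at least $\sqrt{n/(k+b)}$. For a random rank-$k$ matrix in Gaussian noise of a fixed level, the proximity operator of every such regularizer has mean squared error of order at least $k/(k+b)$ per entry. If $b=o(k)$, it is asymptotically no better than linear shrinkage. Both orders are attained with at most $4mn$ inequalities, by cutting the matrix into strips.

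## 1. Introduction

Convex surrogates for rank are attractive because they have good statistical properties and can be minimized globally. Their main cost is a singular value decomposition of the whole matrix. A common remedy is to assemble the regularizer from small pieces, such as nuclear norms of patches or sparsity penalties on filter responses.

The $k$-support norm was introduced for vectors in [1] and extended to matrices in [5, 11]. Eriksson, Pham, Chin and Reid [5] derive the two versions in parallel, as convex relaxations of cardinality and of rank, and give a fast algorithm for the proximity operator. In the matrix case this algorithm acts on singular values, so the decomposition remains. We ask how far a reformulation could reduce the size of the matrices that have to be decomposed. We measure this size by the order of the blocks in a semidefinite description.

The closest earlier results concern the $n\times n$ positive semidefinite matrices of unit trace. Fawzi [6] proved lower bounds for polyhedral approximations of this set. Song and Parrilo [16] showed that a constant-factor approximation needs $\exp(c\min\{\sqrt n,n/b\})$ blocks of order $b$. For an approximation of the Gaussian width they obtained $\exp(c\min\{n^{1/3},\sqrt{n/b}\})$. These bounds are superpolynomial for $b=o(n/\log n)$ and $b=o(n/\log^2n)$ respectively, and they concern a convex hull of rank-one matrices. Trading statistical accuracy for a cheaper relaxation was proposed in [4].

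We make three contributions, all sharp when the number of blocks is at least $4mn$ and at most a fixed power of $k+b$. Firstly, we find the best approximation factor for the spectral $k$-support norm, with no logarithmic loss. Secondly, we find the best denoising error, and show that blocks of order $o(k)$ gain asymptotically nothing from rank $k$. Finally, we construct the operator behind both results. It turns a random rank-$k$ matrix into a Gaussian matrix, and it nearly preserves positive semidefiniteness of matrices of order up to a constant multiple of $k$.

## 2. The Spectral k-support Norm and Semidefinite Descriptions

Let $1\le k\le n\le m$ and $N=mn$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Positive constants are denoted by $c$ and $C$, with their dependence shown in subscripts.

The unit ball of the spectral $k$-support norm $\|\cdot\|^{sp}_{*k}$ is the convex hull of $\{Z:\operatorname{rank}Z\le k,\ \|Z\|_F\le1\}$. The dual norm is the Euclidean norm of the $k$ largest singular values. Hence

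$$\max\{\|Z\|_F,\ \|Z\|_*/\sqrt k\}\le\|Z\|^{sp}_{*k}\le\sqrt{n/k}\,\|Z\|_F,\tag{1}$$

and $\|Z\|^{sp}_{*k}=\|Z\|_F$ when $\operatorname{rank}Z\le k$.

**Definition 2.1** *A set $Q$ has an $(s,b)$-description if*
$$Q=\{z:\ \exists w,\ L_i(z,w)\succeq0,\ i=1,\dots,s\},$$
*where each $L_i$ is an affine map into symmetric matrices of order at most $b$. A function has such a description if its epigraph does.*

The vector $k$-support norm, group norms and total variation have descriptions with $b=2$. Sums, maxima, linear substitutions and minimization over latent variables do not increase $b$.

Let $\omega=(u_l,v_l)_{l\le k}$ consist of independent standard Gaussian vectors $u_l\in\mathbb R^m$ and $v_l\in\mathbb R^n$. We call $(u_l,v_l)$ the $l$-th *atom*, and put

$$x_l=u_lv_l^T,\qquad X=k^{-1/2}\sum_{l=1}^kx_l .$$

The matrices $G$ and $W$ have independent standard Gaussian entries. Like them, $X$ has mean zero and identity covariance.

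For matrix-valued functions, set $\langle f,g\rangle=\mathbb E\operatorname{tr}f^Tg$ and $\|f\|_p=(\mathbb E\|f\|_F^p)^{1/p}$. Operators on scalar functions act entrywise. The negative part of a symmetric matrix $M$ is $M_-\succeq0$. Its Frobenius norm is the distance from $M$ to the positive semidefinite cone, and is therefore a convex, subadditive function of $M$.

Let $P_\tau$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $e$ by $\exp(-e\tau)$. We use the following facts.

* **Hypercontractivity** [8]. We have $\|P_\tau f\|_2\le\|f\|_p$ for $p=1+\exp(-2\tau)$.
* **Complex time** [17]. The operator $P_z$ is a contraction on $L^{4/3}$ for $|\arg z|\le\pi/3$.
* **Wick polynomials** [8]. Let $y$ be standard Gaussian. For each polynomial $p$ there is a unique polynomial $\hat p$ with $\mathbb E\hat p(y+\xi)=p(\xi)$. If $p$ is homogeneous of degree $e\ge1$ with coefficient tensor $\Theta$, then
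$$\|\hat p\|_q\le(qe)^{e/2}\|\Theta\|_F\qquad(q\ge2).\tag{2}$$
* **Gaussian shifts.** Let $G=\sum c_ig_i$ with $g_i$ independent standard Gaussians and $\sum c_i^2=1$. If $F$ is a polynomial and $h(G)=\mathbb E[F\mid G]$, then
$$\mathbb Eh(G+\xi)=\mathbb EF\big((g_i+c_i\xi)_i\big).\tag{3}$$

## 3. Regularization with Blocks of Bounded Order

Fix $a\ge1$ and $\varepsilon\in(0,1)$, and write

$$\beta=b+s^{1/a}.$$

If $s\le(k+b)^a$, then $k+\beta\le2(k+b)$.

**Theorem 3.1** *Let $R\le\|\cdot\|^{sp}_{*k}$ be a norm with an $(s,b)$-description.*

*(a) We have $\mathbb ER(G)\le(1+\varepsilon)\sqrt{N(1+C_{a,\varepsilon}\beta/k)}$.*

*(b) If also $\|\cdot\|^{sp}_{*k}\le tR$, then $t\ge c_a\sqrt{n/(k+\beta)}$.*

When $\beta=o(k)$, part (a) says that on average $R$ charges a full-rank Gaussian matrix asymptotically no more than the Frobenius norm does. For $k=1$ and $s$ polynomial in $n$, part (b) shows that a constant-factor approximation of the nuclear norm needs $b=\Omega(n)$.

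Next let $\operatorname{prox}_R(Y)=\arg\min_Z\frac12\|Z-Y\|_F^2+R(Z)$. For a fixed noise level $\sigma>0$, with $W$ independent of $X$, define

$$\operatorname{risk}(R)=N^{-1}\,\mathbb E\|\operatorname{prox}_R(X+\sigma W)-X\|_F^2 .$$

Linear shrinkage, given by $R=\frac{\sigma^2}2\|\cdot\|_F^2$, has risk $\sigma^2/(1+\sigma^2)$.

**Theorem 3.2** *Let $R$ be a closed proper convex function with an $(s,b)$-description.*

*(a) We have $\operatorname{risk}(R)\ge c_{a,\sigma}\,k/(k+\beta)$.*

*(b) If $k\ge C_{a,\varepsilon,\sigma}\beta$, then $\operatorname{risk}(R)\ge\sigma^2/(1+\sigma^2)-\varepsilon$.*

**Proposition 3.3** *Let $2\le b\le n$. There are functions $R_1,R_2$ with $(4N,b)$-descriptions, where $R_1$ is a norm, such that*
$$R_1\le\|\cdot\|^{sp}_{*k}\le3\sqrt{n/(k+b)}\,R_1,\qquad \operatorname{risk}(R_2)\le C\sigma^2k/(k+b).$$

| Block order | Best approximation factor | Best risk |
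|---|---|---|
| $2\le b\le k$ | $\Theta(\sqrt{n/k})$ | $\Theta(1)$ |
| $k\le b\le n$ | $\Theta(\sqrt{n/b})$ | $\Theta(k/b)$ |

Table 1. Summary for $4N\le s\le(k+b)^a$, with $a$ and $\sigma$ fixed.

## 4. A Coupling of Low-Rank and Gaussian Matrices

Comparing products of Gaussians with independent Gaussians is a classical idea in Banach space theory [14]. We need a comparison that respects matrix inequalities.

**Definition 4.1** *A $(b,\delta)$-coupling is a linear contraction $T$ between the $L^2$ spaces of two probability measures such that $T1=1$, $T^*1=1$, and*
$$\|(Tf)_-\|_2\le\delta\|f\|_2$$
*for every function $f\succeq0$ with values in matrices of order at most $b$.*

The last condition is equivalent to $\langle Tf,g\rangle\ge-\delta\|f\|_2\|g\|_2$ for all such $f,g\succeq0$. It is therefore preserved by taking adjoints and by tensoring with an identity operator. Under composition the errors $\delta$ add.

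**Theorem 4.2** *For $\varepsilon\in(0,1)$ and $a\ge1$ there are $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and all $m,n$, there is a $(\lfloor ck\rfloor,k^{-a})$-coupling $T$ from functions of $\omega$ to functions of $G$ with*
$$TX=\lambda G,\qquad T^*G=\lambda X,\qquad 1-\varepsilon\le\lambda\le1 .$$

In this section $k$ may exceed $n$. We fix $\varepsilon$, let $k\to\infty$, and put

$$d=\lceil\log^3k\rceil,\qquad\rho=(\varepsilon k)^{-1/2}.$$

All estimates are uniform in the remaining data. The symbol $\lesssim$ hides a factor $C_\varepsilon(\log k)^C$. A quantity is *negligible* if it is $O(k^{-a})$ for every $a$. An inequality holds *typically* if it fails with negligible probability. Moment bounds of order $q=\log^2k$ give typical bounds by Markov's inequality.

### 4.1. A Random Matrix Estimate

Let $y$ be standard Gaussian in $\mathbb R^N$. For matrices $\Gamma_\alpha$ of order at most $k$, the noncommutative Khintchine inequality [15, Sec. 9.8] gives, typically,

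$$\Big\|\sum y_\alpha\Gamma_\alpha\Big\|^2\lesssim\Big\|\sum\Gamma_\alpha^T\Gamma_\alpha\Big\|+\Big\|\sum\Gamma_\alpha\Gamma_\alpha^T\Big\|.\tag{4}$$

An *array* is a family of symmetric matrices $\Gamma_{\alpha\alpha'}=\Gamma_{\alpha'\alpha}$ of order $b\le k$. We also view it as a block operator $\Gamma$ on $\mathbb R^b\otimes\mathbb R^N$. Define

$$\operatorname{wd}\Gamma=\max_{|z|=|z'|=1}\big\|(z^T\Gamma_{\alpha\alpha'}z')_{\alpha\alpha'}\big\|_F,\qquad\Gamma[y]=\tfrac12\sum\Gamma_{\alpha\alpha'}(y_\alpha y_{\alpha'}-\delta_{\alpha\alpha'}).$$

Typically,

$$\|\Gamma[y]\|\lesssim\|\Gamma\|+\sqrt k\,\operatorname{wd}\Gamma.\tag{5}$$

To see this, decouple by writing $y_\alpha y_{\alpha'}-\delta_{\alpha\alpha'}=\mathbb E_{y'}(y+y')_\alpha(y-y')_{\alpha'}$. The iterated Khintchine inequality [15, Sec. 9.8] bounds the $q$-th moment of the Schatten $q$-norm by $Cq$ times the largest Schatten $q$-norm of the row, column and block arrangements of $\Gamma$. The first two have operator norm at most $\sqrt k\operatorname{wd}\Gamma$. All have Frobenius norm at most $k\operatorname{wd}\Gamma$. Taking $q=\log^2k$ gives (5).

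Call a family of linear maps $(A_i)$ *$\kappa$-bounded* if $\sum A_i^*A_i\preceq\kappa I$.

**Proposition 4.3** *There is an absolute constant $c_0\in(0,1)$ for which the following holds. Let $\mathcal H$ be a finite-dimensional Euclidean space and $1\le\kappa\le d^3$. Let $(D_\alpha)_{\alpha\le N}$ be a $\kappa$-bounded family of functionals on $\mathcal H$. Let $(H_\alpha)_{\alpha\le N}$ be symmetric operators that are a sum of four families of the form $(A_i^*B_j)$. In each of these, $\alpha$ is identified with a pair $(i,j)$ from a product set, and $(A_i)$, $(B_j)$ are $\kappa$-bounded.*

*Write $H(\zeta)=\sum\zeta_\alpha H_\alpha$ and $D(\zeta)=\sum\zeta_\alpha D_\alpha$. Let $r\le d$, and let $\mathcal S\subseteq\mathcal H^{\otimes r}\otimes\mathbb R^w$ have dimension $b$, where $\kappa^2b\le c_0\varepsilon k$. Let $M$ be the polynomial for which $\mathbb EM(y+\xi)$ is the compression to $\mathcal S$ of*
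$$\big(I+H(\rho\xi)-D(\rho\xi)^*D(\rho\xi)\big)^{\otimes r}\otimes I.$$
*Then $\mathbb E\|M(y)_-\|_F$ is negligible.*

*Proof.* An extra subscript $l$ means that an operator acts on the $l$-th tensor factor.

**Step 1: only two orders matter.** Write $M=I+\rho Y_1+\rho^2Y_2+M_{\ge3}$ according to Hermite degree. The Cauchy–Schwarz inequality gives

$$\sum_{i,j}\langle A_iz,B_jz'\rangle^2\le\sum_i|A_iz|^2\sum_j|B_jz'|^2,$$

and the constants of bounded families multiply under tensor products. There are at most $(2r)^e$ ways to choose factors $H$ and $D^*D$ of total degree $e$. So, for unit $z,z'\in\mathcal S$, the degree-$e$ part of $z^TMz'$ has a coefficient tensor of norm at most $(8\kappa r\rho)^e$.

Apply (2), with $e\le2d$. The entries of $Y_1$ and $Y_2$ in any fixed orthonormal basis are typically $\lesssim1$, and typically

$$\|M_{\ge3}\|_F\lesssim bk^{-3/2}\le k^{-1/2}.$$

Also $\|M\|_2=O(k)$. It therefore suffices to prove that $M\succeq0$ typically.

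**Step 2: an eigenvalue bound.** For a $\kappa$-bounded family, put $\mathbf A_iz=(A_{il}z)_{l\le r}$, with values in a direct sum. Let $\Pi$ be an orthogonal projection of rank $p$ in that sum. We claim that the eigenvalues $\mu_e$ of $\sum_i\mathbf A_i^*\Pi\mathbf A_i$ satisfy

$$\sum_e(\mu_e-\kappa)_+\le\kappa rp^2.\tag{6}$$

The nonzero $\mu_e$ are the eigenvalues of the Gram matrix with ent$\,$ries $\langle\mathbf A_i^*h,\mathbf A_{i'}^*h'\rangle$, where $h,h'$ run over an orthonormal basis of the range of $\Pi$. Expand each entry as a sum over $l,l'$.

The terms with $l=l'$ form a matrix between $0$ and $\kappa I$. For $l\ne l'$ the maps act on different factors, so

$$\langle A_{il}^*h_l,A_{i'l'}^*h'_{l'}\rangle=\langle A_{i'l'}h_l,A_{il}h'_{l'}\rangle .$$

As a matrix in $(i,i')$, this has nuclear norm at most $\kappa|h_l||h'_{l'}|$. Summing over $l,l',h,h'$ gives nuclear norm at most $\kappa rp^2$, which proves (6).

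For $p=1$, the $b$ largest eigenvalues sum to at most $\kappa(b+r)$. Thus the projections of the vectors $\mathbf A_i^*h$ onto $\mathcal S$ have total squared norm at most $\kappa(b+r)|h|^2$. By duality,

$$\Big|\sum_i\mathbf A_i\xi_i\Big|^2\le\kappa(b+r)\sum_i|\xi_i|^2\qquad(\xi_i\in\mathcal S).\tag{7}$$

**Step 3: the linear term.** The matrix $Y_1$ is the compression of a sum of four terms $\sum y_{ij}\mathbf A_i^*\mathbf B_j$. Fix one of them. With $z$ running over an orthonormal basis of $\mathcal S$, the operator

$$\sum_z\Big(\sum_i\mathbf A_izz^*\mathbf A_i^*+\sum_j\mathbf B_jzz^*\mathbf B_j^*\Big)$$

has trace $\lesssim k$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $k^{0.99}$. The rank of $\Pi$ is $p\lesssim k^{0.01}$.

For the compression of $\sum y_{ij}\mathbf A_i^*(I-\Pi)\mathbf B_j$, both terms on the right of (4) are at most $\kappa rk^{0.99}$. Its norm is thus typically $o(\sqrt k)$.

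By (6), there is a subspace of $\mathcal S$ of codimension at most $2rp^2$ on which both $\sum|\Pi\mathbf A_iz|^2$ and $\sum|\Pi\mathbf B_jz|^2$ are at most $2\kappa|z|^2$. For unit $z,z'$ in this subspace, $\sum y_{ij}\langle\Pi\mathbf A_iz,\Pi\mathbf B_jz'\rangle$ has variance at most $4\kappa^2$. A union bound over two $1/4$-nets shows that its supremum is typically at most $C\kappa(\sqrt b+\log k)$.

Intersect the four subspaces to obtain $\mathcal S_1$, and write $\mathcal S=\mathcal S_0\oplus\mathcal S_1$. Superscripts will denote the corresponding blocks. Then $\dim\mathcal S_0\lesssim k^{0.02}$, and typically

$$\rho\|Y_1^{11}\|\le C\sqrt{c_0}+o(1).\tag{8}$$

**Step 4: the quadratic term.** Let $\Pi_0$ project onto $\mathcal S_0$. We show that, typically,

$$Y_2\succeq Y_1\Pi_0Y_1-\big(18\kappa^2b+o(k)\big)I.\tag{9}$$

We have $Y_2=\Gamma[y]$, where $\operatorname{wd}\Gamma\lesssim1$ and $\Gamma_{\alpha\alpha'}$ is the compression of

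$$\sum_{l\ne l'}H_{\alpha l}H_{\alpha'l'}-\sum_l(D_{\alpha l}^*D_{\alpha'l}+D_{\alpha'l}^*D_{\alpha l}).$$

For $\xi=(\xi_\alpha)\in\mathcal S\otimes\mathbb R^N$, put $F_l\xi=\sum_\alpha H_{\alpha l}\xi_\alpha$. The contribution of each of the four families to $\sum_l|F_l\xi|^2$, taken alone, is bounded by

$$\kappa\sum_i\Big|\sum_j\mathbf B_j\xi_{ij}\Big|^2\le\kappa^2(b+r)|\xi|^2,$$

by (7). Hence $\sum_l|F_l\xi|^2\le16\kappa^2(b+r)|\xi|^2$. The two terms involving $D$ contribute at most $\kappa(b+r)|\xi|^2$ and $\kappa r|\xi|^2$ in absolute value, by (7) and Cauchy–Schwarz respectively. Therefore

$$\langle\xi,\Gamma\xi\rangle\ge\Big|\sum_lF_l\xi\Big|^2-18\kappa^2(b+r)|\xi|^2.\tag{10}$$

For a $b\times N$ matrix $f$ with columns $f_\alpha$, define the array

$$\{f\}_{\alpha\alpha'}=f_\alpha f_{\alpha'}^T+f_{\alpha'}f_\alpha^T.$$

As an operator, it differs from $\operatorname{vec}(f)\operatorname{vec}(f)^T$ by at most $\|f\|^2$ in norm. Also

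$$\operatorname{wd}\{f\}\le2\|f\|^2,\qquad\{f\}[y]=(fy)(fy)^T-ff^T.\tag{11}$$

For $z$ in an orthonormal basis of $\mathcal S_0$, define $f_z$ by $f_zy=Y_1z$. Then $\|f_z\|\lesssim1$ and $\langle f_z,\xi\rangle=\langle z,\sum F_l\xi\rangle$. Put $\Gamma'=\Gamma-\sum_z\{f_z\}$. By (10) and (11),

$$\Gamma'\succeq-(18\kappa^2b+o(k))I,\qquad\operatorname{wd}\Gamma'\lesssim k^{0.02},\qquad\|Y_2-Y_1\Pi_0Y_1-\Gamma'[y]\|=o(k).$$

Since $\|\Gamma'\|_F\lesssim k^{1.02}$, the number of eigenvalues $\mu$ of $\Gamma'$ with $|\mu|>k^{0.99}$ is $\lesssim k^{0.06}$. View the corresponding orthonormal eigenvectors as $b\times N$ matrices $\xi$. For unit $z,v$,

$$|\mu|\,|z^T\xi v|\le|\Gamma'(z\otimes v)|\le\sqrt k\operatorname{wd}\Gamma'.$$

Thus $\|\xi\|\lesssim k^{-0.47}$ and $|\mu|\|\xi\|^2\lesssim k^{0.05}$. The array $\Gamma'-\sum\mu\{\xi\}$ consequently has norm $\lesssim k^{0.99}$ and width $\lesssim k^{0.11}$. By (5) and (11), typically

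$$\Big\|\Gamma'[y]-\sum\mu\,(\xi y)(\xi y)^T\Big\|=o(k).$$

Each entry $\langle\xi y,\xi'y\rangle$ of the Gram matrix of the vectors $\xi y$ has mean $\langle\xi,\xi'\rangle$ and standard deviation at most $\sqrt2\|\xi^T\xi'\|_F\lesssim k^{-0.47}$. This Gram matrix is therefore typically $I+o(1)$ in operator norm. Since every $\mu\ge-18\kappa^2b-o(k)$, we obtain (9).

**Step 5: completing the square.** Let $Z=\rho Y_1^{01}$. The entrywise bounds of Step 1 give, typically, $\|Z\|\lesssim k^{0.01}$. They also show that $\rho Y_1^{00}$, $\rho^2Y_2^{00}$, $\rho^2Y_2^{01}$ and $M_{\ge3}$ have norms $\lesssim k^{-0.48}$.

Choose $c_0$ so that $C\sqrt{c_0}+18c_0<1/4$. By (8) and (9), for $z=z_0+z_1$ and large $k$,

$$z^TMz\ge|z_0+Zz_1|^2+\tfrac12|z_1|^2-k^{-0.47}|z|^2 .$$

The right side is nonnegative, because $|z|^2\lesssim k^{0.02}(|z_0+Zz_1|^2+|z_1|^2)$. ∎

### 4.2. Squares of Polynomials

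Define $T_0f$ to be the polynomial satisfying

$$\mathbb E(T_0f)(G+\xi)=\mathbb E\Big[f\prod_{l\le k}(1+\langle x_l,\zeta\rangle)\Big],\qquad\zeta=\xi/\sqrt{(1+2\varepsilon)k}.\tag{12}$$

Let $\lambda_0=(1+2\varepsilon)^{-1/2}$. By (3), $T_0f$ is the conditional expectation of $\mathbb E_\omega[f\prod(1+\lambda_0\langle x_l,g_l\rangle)]$ given $G=k^{-1/2}\sum g_l$. Products of entries of distinct $x_l$ are orthonormal, so Bessel's inequality shows that $T_0$ is an $L^2$ contraction. From (12),

$$T_01=1,\quad T_0^*1=1,\quad T_0X=\lambda_0G,\quad T_0^*G=\lambda_0X.$$

Let $\mathcal Of(\omega)$ be the average of $f(UO,VO)$ over $O\in O(k)$, where $U=(u_l)$ and $V=(v_l)$. This is a positive self-adjoint contraction that fixes $1$ and $X$.

**Proposition 4.4** *For each $a\ge1$ there is $c\in(0,1)$ such that, for large $k$, every polynomial matrix $K(\omega)$ of degree at most $d$ with $b\le ck$ rows satisfies*
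$$\|(T_0\mathcal O(KK^T))_-\|_1\le k^{-a}\|K\|_2^2 .$$

*Proof.* First suppose that $K$ has degree at most $j\le d$ in each atom. Put $\kappa=2j^2/\varepsilon$ and assume $\kappa^2b\le c_0\varepsilon k$. We show that

$$\|(T_0(KK^T))_-\|_1\le\text{(negligible)}\cdot\|K\|_2^2.\tag{13}$$

For a polynomial $\phi$ in one atom, with $x=uv^T$, let $D_\alpha\phi=\mathbb E[x_\alpha\phi]$ and $\tilde\phi=\phi-\mathbb E\phi$. Let $\mathcal H$ be the space of mean-zero polynomials of degree at most $j$, with inner product

$$(\phi,\psi)=\mathbb E[\phi\psi]-\langle D\phi,D\psi\rangle/(1+\varepsilon).$$

By Bessel's inequality, $(\phi,\phi)\ge\frac\varepsilon2\mathbb E\phi^2$, and $(D_\alpha)$ is $\kappa$-bounded.

Define $H_\alpha$ by $(\phi,H_\alpha\psi)=\mathbb E[x_\alpha\phi\psi]$. Gaussian integration by parts gives

$$\mathbb E[u_iv_{i'}\phi\psi]=\mathbb E\big[\partial_{u_i}\phi\,\partial_{v_{i'}}\psi+\partial_{v_{i'}}\phi\,\partial_{u_i}\psi+\psi\,\partial_{u_i}\partial_{v_{i'}}\phi+\phi\,\partial_{u_i}\partial_{v_{i'}}\psi\big].$$

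The first derivatives, the mixed second derivatives and the inclusion are $\kappa$-bounded families from $\mathcal H$ to $L^2$. So $(H_\alpha)$ has the form required in Proposition 4.3.

For standard Gaussian $g$, put $\ell_g\phi=\mathbb E\phi+\langle D\phi,g\rangle/\sqrt{1+\varepsilon}$. With $g'=g+\sqrt{1+\varepsilon}\,\zeta$, direct expansion gives

$$\mathbb E[\phi\psi(1+\langle x,\zeta\rangle)]=\mathbb E_g[\ell_{g'}\phi\;\ell_{g'}\psi]+\big(\tilde\phi,(I+H(\zeta)-D(\zeta)^*D(\zeta))\tilde\psi\big).\tag{14}$$

Take the tensor product of (14) over all atoms, and let $E$ be the set of atoms at which the second term is chosen. Only sets with $|E|\le d$ contribute, since the second term vanishes on constants.

Define $J_Ez$ from the row vector $z^TK$ by applying $\ell_{g_l}$ at the atoms outside $E$ and centering at the atoms in $E$. Let $M_E(y)$ be the matrix of Proposition 4.3 on the range of $J_E$. Then (3) and (12) give

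$$T_0(KK^T)=\sum_E\mathbb E[J_E^*M_E(y)J_E\mid G],\qquad G=\frac{\sqrt{1+\varepsilon}\sum_lg_l+\sqrt{\varepsilon k}\,y}{\sqrt{(1+2\varepsilon)k}}.$$

We have $\mathbb E_yM_E=I$, so taking traces and means gives $\sum_E\mathbb E\operatorname{tr}J_E^*J_E=\|K\|_2^2$. Also

$$\|(J_E^*M_EJ_E)_-\|_F\le\operatorname{tr}(J_E^*J_E)\,\|(M_E)_-\|_F.$$

Proposition 4.3, applied conditionally on the $g_l$, now proves (13).

For $b=1$ we may take $j=d$. This gives $\|T_0(\phi^2)\|_1\le2\|\phi\|_2^2$ for large $k$. By polarization,

$$\|T_0(\phi\psi)\|_1\le2\|\phi\|_2\|\psi\|_2\qquad(\deg\phi,\deg\psi\le d).\tag{15}$$

For general $K$, fix $j=\lceil8a\rceil+16$. Write $K_O=K(UO,VO)=K'+K''$, where $K'$ collects the Hermite terms of degree less than $j$ in every atom.

Hermite polynomials of degree $e$ correspond to symmetric tensors in $(\mathbb R^{m+n}\otimes\mathbb R^k)^{\otimes e}$, with $O$ acting on the factors $\mathbb R^k$. The projection onto terms of degree at least $j$ in atom $l$ is dominated by a sum of $\binom ej$ projections. Each of these requires $j$ specified factors to equal the $l$-th basis vector.

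Averaged over $O$, each becomes $\mathbb E(\theta\theta^T)^{\otimes j}$, with $\theta$ uniform on the unit sphere of $\mathbb R^k$. This operator is a sum of $(2j-1)!!$ pairing operators, each of Frobenius norm $k^{j/2}$, divided by $k(k+2)\cdots(k+2j-2)$. Hence

$$\mathbb E_O\|K''\|_2^2\le k(2d/\sqrt k)^j\|K\|_2^2\le k^{1-j/4}\|K\|_2^2.$$

Apply (15) entrywise to $K_OK_O^T-K'K'^T=K''K_O^T+K'K''^T$. Its image under $T_0$ has average $L^1$ norm at most

$$4k^{3/2-j/8}\|K\|_2^2\le4k^{-a-1/2}\|K\|_2^2.$$

Since $j$ is fixed, (13) applies to $K'$ whenever $b\le ck$ with $c$ small. ∎

### 4.3. From Squares to Arbitrary Functions

Replacing positive semidefinite functions by low-degree squares is the method of Lee, Raghavendra and Steurer [10]. Kothari and Lin [9], and Pelleriti and Pokutta [13], do this on the discrete cube by means of noise. We prove the Gaussian version that we need. It rests on a tail-space estimate of the kind used by Mendel and Naor [12].

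**Proposition 4.5** *For $\phi\in L^4$ and $0<h\le1$, there is a polynomial of degree at most $d$ within $L^4$ distance $\exp(-dh^{3/2}/8)\|\phi\|_4$ of $P_h\phi$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that $\|P_h\psi\|_{4/3}\le\exp(-dh^{3/2}/8)$ for every unit $\psi\in L^{4/3}$ that annihilates these polynomials.

Consider the analytic function $\exp(dz^{3/2}/8)P_z\psi$ on the region $|z|\le2$, $|\arg z|\le\pi/3$. On the two rays its norm is at most $1$. On the arc we have $\operatorname{Re}z\ge1$, so hypercontractivity gives

$$\|P_z\psi\|_{4/3}\le\exp\!\big(-d(1-\tfrac12\log3)\big)\le\exp(-0.45d),$$

while the scalar factor is at most $\exp(0.36d)$. The maximum principle finishes the proof. ∎

*Proof of Theorem 4.2.* Let $b\le ck$, with $c$ given by Proposition 4.4 for the exponent $2a+3$. Let $g(G)\succeq0$ satisfy $\|g\|_F\le1$ pointwise, and put

$$F=\mathcal OT_0^*g,\qquad\nu(\tau)=\|(P_\tau F)_-\|_2.$$

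Since $P_\tau$ is a positive contraction, $\nu$ is nonincreasing, and $\nu(0)\le1$.

Expanding in the noise variable shows that $P_\tau(KK^T)$ is again a square of degree at most $d$, with the same mean trace. Thus, for every $\tau\ge0$ and every $K$ of degree at most $d$,

$$\langle P_\tau F,KK^T\rangle\ge-k^{-2a-3}\|K\|_2^2.\tag{16}$$

We claim that $\nu(\varepsilon)\le k^{-a}$. Suppose not, and divide $[0,\varepsilon]$ into $\lceil50a\log k\rceil$ intervals of length $2h$. One of them, $[\tau-h,\tau+h]$, satisfies $\nu(\tau-h)\le e^{1/50}\nu(\tau+h)$. Set

$$f=(P_\tau F)_-,\qquad\nu=\nu(\tau),\qquad\phi=f^{1/2},\qquad\Delta=P_hf-(P_h\phi)^2.$$

Let $\omega'$ be the noisy copy of $\omega$ that defines $P_h$. The matrix $\Delta$ is a conditional variance, so

$$0\preceq\Delta\preceq\mathbb E[(\phi(\omega')-\phi(\omega))^2\mid\omega].$$

For $A,B\succeq0$ we have $\operatorname{tr}(A^{1/2}-B^{1/2})^4\le\|A-B\|_F^2$ [2, Thm. X.1.3]. It follows that

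$$\|\Delta\|_2^2\le\mathbb E\|f(\omega')-f(\omega)\|_F^2=2(\nu^2-\|P_{h/2}f\|_2^2).$$

Since $P_{h/2}f+P_{\tau+h/2}F\succeq0$, we have $\|P_{h/2}f\|_2\ge\nu(\tau+h/2)\ge e^{-1/50}\nu$. Hence $\|\Delta\|_2\le0.3\nu$.

As $\Delta\succeq0$, this gives $\langle P_{\tau-h}F,\Delta\rangle\ge-\nu^2/2$. But $\langle P_\tau F,f\rangle=-\nu^2$, so

$$\langle P_{\tau-h}F,(P_h\phi)^2\rangle\le-\nu^2/2<-k^{-2a}/2.\tag{17}$$

Each entry of $\phi$ has $L^4$ norm at most $1$, and $dh^{3/2}\ge c_{a,\varepsilon}\log^{3/2}k$. Proposition 4.5 therefore gives $K$ of degree at most $d$ with $\|K\|_4\le2k$ and with $\|KK^T-(P_h\phi)^2\|_2$ negligible. By (16), the left side of (17) is at least $-5k^{-2a-1}$. This is a contradiction for large $k$, and the claim follows.

Now let $f\succeq0$ be arbitrary. The claim gives $\langle T_0\mathcal OP_\varepsilon f,g\rangle\ge-k^{-a}\|f\|_2$ for every $g$ as above. So $(T_0\mathcal OP_\varepsilon f)_-$ has $L^1$ norm at most $k^{-a}\|f\|_2$. Its $L^2$ norm is at most $\|f\|_2$.

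Put $T=P_\varepsilon T_0\mathcal OP_\varepsilon$ and $p=1+e^{-2\varepsilon}$. Hypercontractivity and Hölder's inequality give

$$\|(Tf)_-\|_2\le k^{-a(2/p-1)}\|f\|_2.$$

The identities for $X$ and $G$ hold with $\lambda=e^{-3\varepsilon}\lambda_0$. Decreasing $\varepsilon$ and then increasing $a$ gives the theorem. ∎

**Corollary 4.6** *For $\eta\in(0,1)$, $a\ge1$ and all $k,s,b$, there is a $(b,\delta)$-coupling with $TX=\lambda G$, $T^*G=\lambda X$ and*
$$(1-\eta)(1+C_{a,\eta}\beta/k)^{-1/2}\le\lambda\le1,\qquad2sb^3\delta\le\eta\lambda.$$

*Proof.* Let $j=\lceil C\beta/k\rceil$ and $k'=jk$, with $C$ large. Split $k'$ atoms into $j$ groups $\omega^{(i)}$. The positive operator $f\mapsto j^{-1}\sum_if(\omega^{(i)})$ is a coupling with zero error. It maps $X$ to $X'/\sqrt j$, where $X'$ is formed from all $k'$ atoms, and its adjoint maps $X'$ to $X/\sqrt j$.

Compose it with the operator of Theorem 4.2 for $k'$, with $\delta=(k')^{-a-5}$. Then $sb^3\delta\le(k')^{-2}$ and $\lambda\ge(1-\eta)/\sqrt j$. ∎

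## 5. Proofs of the Lower Bounds

We first show that a coupling nearly preserves every inequality valid on a set with an $(s,b)$-description. The factorization used here is that of [18, 7], and the rescaling is an $L^2$ analogue of [3].

**Proposition 5.1** *Let $Q$ have an $(s,b)$-description, and let $T:L^2(\Omega)\to L^2(\Omega')$ be a $(b,\delta)$-coupling. Let $z:\Omega\to Q$ be square-integrable. For $\omega'\in\Omega'$, let $\ell_{\omega'}$ be affine and nonnegative on $Q$, with square-integrable coefficients. Put $S(\omega,\omega')=\ell_{\omega'}(z(\omega))$. Then*
$$\mathbb E\,\ell_{\omega'}\big((Tz)(\omega')\big)\ge-sb^3\delta\,\|S\|_2,$$
*where the norm is taken in the product measure.*

*Proof.* Both sides are continuous in $L^2$, so we may assume that $z$ and $\ell$ take finitely many values. Restrict the description to the affine hull of its feasible set. Compress each $L_i$ to its range at a relative interior point. The resulting system is strictly feasible, and semidefinite duality gives

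$$S(\omega,\omega')=\gamma(\omega')+\sum_{i\le s}\operatorname{tr}f_i(\omega)g_i(\omega'),\qquad\gamma\ge0,\quad f_i,g_i\succeq0.$$

Fix $i$. The function $v\mapsto\|v^Tf_iv\|_2^{1/2}$ is a seminorm, being an $L^4$ norm of $f_i^{1/2}v$. Discard its kernel. By John's theorem, after a change of basis in $f_i$ and the dual change in $g_i$, it lies between $|v|$ and $\sqrt b\,|v|$. Then $\|f_i\|_2\le b^2$.

If $v$ is a top unit eigenvector of $g_i(\omega')$, then $S\ge\|g_i(\omega')\|\,v^Tf_iv$. Hence $\|g_i\|_2\le\sqrt b\,\|S\|_2$.

The expectation in the statement equals $\mathbb E\gamma+\sum_i\langle Tf_i,g_i\rangle$, and the bound follows. ∎

Below, $T$ is the operator of Corollary 4.6.

*Proof of Theorem 3.1.* Apply Proposition 5.1 to the epigraph of $R$, with $z=(X,R(X))$ and $\ell_G(Z,r)=r-\langle y(G),Z\rangle$, where $y(G)\in\partial R(G)$. Then $0\le S\le2R(X)\le2\|X\|_F$, so $\|S\|_2\le2\sqrt N$. Therefore

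$$\lambda\,\mathbb ER(G)\le\mathbb ER(X)+\eta\sqrt N\le(1+\eta)\sqrt N,$$

which gives (a).

The bounds $\mathbb E\|G\|\le2\sqrt m$ and $(\mathbb E\|G\|_F)^2\ge N/2$ imply

$$\mathbb E\|G\|_*\ge(\mathbb E\|G\|_F)^2/\mathbb E\|G\|\ge\sqrt{Nn}/4.$$

With (1) and (a), this proves (b). ∎

*Proof of Theorem 3.2.* Let $Y=X+\sigma W$ and $Z=\operatorname{prox}_R(Y)$. Let primes denote an independent copy. Since $Y'-Z'\in\partial R(Z')$,

$$S=R(Z)-R(Z')-\langle Y'-Z',Z-Z'\rangle\ge0.$$

Adding the same expression with the copies exchanged gives

$$S\le\langle(Y-Z)-(Y'-Z'),Z-Z'\rangle\le\|Y-Y'\|_F^2.$$

Thus $R(Z)\in L^2$. The entries of $X$ have fourth moment at most $9$, so $\|S\|_2\le16(1+\sigma)^2N$.

Let $\mathcal T$ be any $(b,2\delta)$-coupling from functions of $(\omega,W)$ to themselves. It preserves the mean of $R(Z)$. Proposition 5.1 therefore gives

$$\langle Y-Z,\mathcal TZ-Z\rangle\le\eta'\lambda N,\qquad\eta'=16(1+\sigma)^2\eta.\tag{18}$$

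(a) Let $\mathcal T$ average over $W$, apply $T$, and evaluate the result at $W$. Then $\mathcal TX=\lambda W$. Write $Z=X+E$, with $\|E\|_2=\theta\sqrt N$. The left side of (18) is

$$\langle\sigma W-E,\ \lambda W-X+\mathcal TE-E\rangle\ge\big(\sigma\lambda-(2\sigma+2)\theta\big)N,$$

where we used $\langle E,E-\mathcal TE\rangle\ge0$. Choosing $\eta'\le\sigma/2$ gives $\theta\ge\sigma\lambda/(4\sigma+4)$. The risk is $\theta^2$, so (a) follows.

(b) Let $\widetilde T=T\otimes P_{\log(1/\lambda)}$, which maps functions of $(\omega,W)$ to functions of $(G,W)$. Let $\mathcal R$ be composition with a planar rotation of the pair $(G,W)$, and put $\mathcal T=\widetilde T^*\mathcal R\widetilde T$. Define

$$w=N^{-1}(\langle X,Z\rangle,\langle W,Z\rangle)\in\mathbb R^2.$$

The corresponding vector for $\mathcal TZ$ is $\lambda^2$ times a rotation of $w$. Choose the rotation so that it points along $v=(1,\sigma)/\sqrt{1+\sigma^2}$. Adding $\langle Z,\mathcal TZ-Z\rangle\le0$ to (18) yields

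$$\lambda^2|w|\le\langle w,v\rangle+\eta'.$$

By Bessel's inequality, $\operatorname{risk}(R)\ge|w-(1,0)|^2$. We may therefore assume $|w|\le2$. The component of $w$ orthogonal to $v$ then has squared length at most $4(2(1-\lambda^2)+\eta')$. This is at most $\varepsilon^2/4$ when $\eta$ is small and $k/\beta$ is large.

The component of $(1,0)$ orthogonal to $v$ has length $\sigma/\sqrt{1+\sigma^2}$. Hence the risk is at least $\sigma^2/(1+\sigma^2)-\varepsilon$. ∎

## 6. Attaining the Bounds

*Proof of Proposition 3.3.* Divide the columns of $Z$ into $p\le4n/b$ strips $Z_j$ of width at most $b-1$, and define

$$R_1(Z)^2=\sum_j(\|Z_j\|^{sp}_{*k})^2.$$

On matrices of rank at most $k$ this equals $\|Z\|_F^2$, so $R_1\le\|\cdot\|^{sp}_{*k}$. The triangle inequality gives $\|\cdot\|^{sp}_{*k}\le\sqrt p\,R_1$, and (1) gives $\|\cdot\|^{sp}_{*k}\le\sqrt{n/k}\,R_1$. Together these give the factor $3\sqrt{n/(k+b)}$.

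For the description, we use the formula [11]

$$(\|Z\|^{sp}_{*k})^2=\inf\{\operatorname{tr}Z\Theta^{-1}Z^T:\ 0\prec\Theta\preceq I,\ \operatorname{tr}\Theta\le k\}.$$

Let $z_{ij}$ be row $i$ of strip $j$. Then $R_1(Z)\le r$ exactly when there are $\Theta_j$ and $\tau_{ij}$ with

$$\Theta_j\preceq rI,\qquad\operatorname{tr}\Theta_j\le kr,\qquad\begin{pmatrix}\Theta_j&z_{ij}^T\\ z_{ij}&\tau_{ij}\end{pmatrix}\succeq0,\qquad\sum_{i,j}\tau_{ij}\le r.$$

These are at most $4N$ inequalities of order at most $b$.

For $b\le k$, take $R_2=0$, which has risk $\sigma^2$. Otherwise take $R_2(Z)=\mu\sum_j\|Z_j\|_*$ with $\mu=4\sigma\sqrt m$. The same formula with $k=1$, used separately on each strip, gives a $(4N,b)$-description.

The proximity operator of $R_2$ soft-thresholds the singular values of each strip. So the error on strip $j$ has operator norm at most $\mu+\sigma\|W_j\|$. If $\sigma\|W_j\|\le\mu$, Weyl's inequality shows that the estimate has rank at most $k$, and the squared Frobenius error is at most $8k\mu^2$.

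Otherwise the squared error is at most $4b\sigma^2\|W_j\|^2$. This case contributes $O(\sigma^2)$ to the expectation, because $\Pr(\|W_j\|>2\sqrt m+x)\le e^{-x^2/2}$. Summing over the strips gives risk at most $C\sigma^2k/b$. ∎

## 7. Conclusions

Cardinality and rank have parallel convex relaxations, but the two differ greatly in the size of the blocks needed to describe them. When the number of blocks is bounded by a fixed power of $k+b$, no choice of auxiliary variables does better, up to constants, than applying a spectral norm to strips of width about $b$. For fixed $a$ and $\sigma$, a substantial gain over the Frobenius norm requires blocks of order proportional to $k$, and a large enough multiple of $k$ suffices.

We have not determined the dependence on $s$ beyond this polynomial range. In particular, it remains open whether $s^{1/a}$ can be replaced by $\log s$ in Theorems 3.1 and 3.2.
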